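# NON-STATIONARY BANDITS WITH KNAPSACKS: A SHORT PROOF OF THE PRIOR-FREE BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In non-stationary bandits with knapsacks, a learner follows drifting rewards and costs while every pull draws on a fixed budget. Anonymous (2026) showed that their algorithm, Vector-MASTER, does this without knowing the total drift $\Delta$. Its regret is a tracking term plus the gap $\Gamma_b$ between per-round and global spending. Their proof cuts time into nearly stationary pieces, counts the pieces, counts the restarts, and prices consumption by LP duality. We give a self-contained proof that takes none of these steps. We fix one window length, in the analysis only, and charge every round and every restart to it. The algorithm and its constants are unchanged. We obtain regret $\widetilde O\big(\sqrt{mT}/b+(m\Delta/b^2)^{1/3}T^{2/3}\big)+\Gamma_b+2/b$ with high probability. This implies their main theorem and removes its additive $m^2/b$ term.

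## 1 INTRODUCTION

Bandits with Knapsacks (BwK) models a seller or an advertiser who learns while using up a finite stock (Badanidiyuru et al., 2018). When the means drift, old observations mislead. A sliding window of length $w$ pays about $T/\sqrt w$ for noise and $w\Delta$ for drift (Liu et al., 2022). Tuning $w$ requires $\Delta$.

Anonymous (2026), which we call the source paper, removes this requirement. Vector-MASTER starts short learners at random and restarts when a test detects change. Its main guarantee, Theorem 1 there, has the same dependence on $T$ and $\Delta$ as a tuned window.

The proof reaches that rate indirectly. It partitions each block greedily according to the variation. It follows a first crossing time for every piece and every scale. It then counts pieces and epochs, and recombines them by repeated use of Hölder's inequality. This takes nine lemmas, a proposition, and a reduction theorem.

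*Can the regret of Vector-MASTER be charged directly to the two costs of a window?*

It can, with four lemmas. Three changes shorten the proof.

**No greedy partition.** We call a round bad at scale $h$ if its prediction is too low even after allowing for the drift of the next $2h$ rounds. A replay on the next cell of length $h$ then ends the block. So bad rounds are few, whatever the drift is. No interval has to be nearly stationary.

**No restart count.** An epoch longer than $w$ is charged to the noise term of the window. A shorter epoch that ends in a restart is charged to the drift term. The number of epochs never appears.

**No dual prices.** A mixture that overspends becomes feasible when a little of its mass moves to the null arm. This one observation bounds the predictions from below, the rewards from above, and the benchmark.

## 2 Related work

Table 1 compares the closest analyses by the tools they need.

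Table 1: Closest analyses. The last three columns are proof steps.

| Reference | Known variation | Hard budget | Nearly stationary partition | Restart count | Dual prices |
|---|---|---|---|---|---|
| Wei & Luo (2021) | × | × | ✓ | ✓ | × |
| Liu et al. (2022) | ✓ | ✓ | × | × | ✓ |
| Anonymous (2026) | × | ✓ | ✓ | ✓ | ✓ |
| This paper | × | ✓ | × | × | × |

**Hard-budget BwK.** The optimistic LP learner is due to Agrawal & Devanur (2014). The non-stationary model and its comparator are due to Liu et al. (2022). The algorithm and theorem studied here belong to the source paper, and we know of no other proof of that theorem. Our Lemma 4 reproves its benchmark and stopping arguments. It also mixes with the null arm to prove optimism. We use the same step in place of its dual argument.

**Prior-free non-stationary learning.** Random replays appear in Auer et al. (2019) and Chen et al. (2019). Vector-MASTER extends MASTER (Wei & Luo, 2021). We keep four ideas from the MASTER analysis: splitting regret at the optimistic prediction, bounding replay cost scale by scale, waiting for a successful coin, and grouping errors dyadically. Suk & Kpotufe (2022) likewise count bad segments as chances for a replay. Charging drift to a window is standard when the algorithm itself uses a window or a fixed restart period (Besbes et al., 2014; Cheung et al., 2019). Our contribution is to put the drift inside the definition of a bad round, and to charge both bad rounds and restarts to one window.

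**Recent analyses.** Gerogiannis et al. (2026) report a conditioning error in the waiting-time lemma of Wei & Luo (2021). We do not use that lemma. Like the source paper, we reveal each coin when its cell starts, and we never condition on how a block ends. Zhang (2026) and Levy et al. (2026) give other prior-free algorithms. Their bounds concern expected regret under switches, with no knapsack constraint.

## 3 Problem setting

The game has $T$ rounds, $m$ arms, and $d$ resources. One known arm is null: it earns and consumes nothing. The budget of every resource is $B=bT\ge2$, with $b\in(0,1]$.

Each round has a table of rewards and consumptions in $[0,1]$. The tables are independent and their laws are fixed in advance. Entries of one table may be correlated. The means are $\mu_t\in[0,1]^m$ and $C_t\in[0,1]^{d\times m}$. The learner pulls $i_t$ and sees only its reward $R_t$ and consumption vector $Z_t$.

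Let $\tau_B$ be the first round at which some total consumption exceeds $B$, or $T+1$ if there is none. Let $\mathrm{OPT}(T)$ be the best expected reward collected before this time by a policy that knows all the laws. Put $\mathrm{Reg}_T=\mathrm{OPT}(T)-\mathbb E\sum_{t<\tau_B}R_t$.

Write $b'=(B-1)/T$, so that $b/2\le b'<1$. All intervals are intersected with $[1,T]$. For an interval $I$, define

$$V_1(I)=\sum_{t,t+1\in I}\|\mu_{t+1}-\mu_t\|_\infty,\qquad \widetilde V_2(I)=\sum_{t,t+1\in I}\max_{j,i}|C_{t+1,j,i}-C_{t,j,i}|,$$

$$\Delta_I=V_1(I)+\widetilde V_2(I)/b'.$$

We omit $I$ when it is $[1,T]$. The largest path length of a single resource is $V_2=\max_j\sum_{t<T}\max_i|C_{t+1,j,i}-C_{t,j,i}|$, so $\widetilde V_2\le dV_2$.

Let $\mathcal X$ be the simplex of arm mixtures. The local and global programs are

$$\phi_t(a)=\max_{x\in\mathcal X}\{\mu_t^\top x: C_tx\le a\mathbf 1\},\qquad \mathrm{LP}_{\rm glob}=\max_{x_1,\dots,x_T\in\mathcal X}\Big\{\sum_t\mu_t^\top x_t:\sum_tC_tx_t\le B\mathbf 1\Big\}.$$

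Their gap is $\Gamma_b=\mathrm{LP}_{\rm glob}-\sum_t\phi_t(b)\ge0$. We abbreviate $\phi_t=\phi_t(b')$.

## 4 Vector-MASTER

We restate the algorithm of the source paper with its constants. It takes a confidence level $\delta\in(0,1)$ and a replay factor $\gamma\in(0,1]$, but no measure of change. Set

$$\widehat n=\lfloor\log_2T\rfloor+1,\qquad \Lambda=\log\frac{12T^3\widehat n^2}{\delta},\qquad \ell=\log\frac{24mdT^4\widehat n^2}{\delta},$$

$$\rho(s)=64\min\Big\{\Big(1+\frac1{b'}\Big)\Big(\sqrt{\frac{m\ell}s}+\frac{m\ell}s\Big),\ \frac1{b'}\Big\},\qquad \widehat\rho(s)=6\widehat n\Lambda\rho(s).$$

### 4.1 One shared budget

Consumption is added up over the whole run. Once some total exceeds $B-1$, the algorithm switches to the null arm for good. Let $\tau$ be the last round before the switch, with $\tau=T$ if there is no switch.

### 4.2 The base learner

An instance keeps counts $N_i$ and empirical means $\widehat\mu_i,\widehat C_{j,i}$ from its own pulls. All start at zero. It forms

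$$\beta_i=\min\Big\{1,\sqrt{\tfrac{2\ell}{N_i+1}}\Big\},\qquad U_i=\min\{1,\widehat\mu_i+\beta_i\},\qquad L_{j,i}=\max\{0,\widehat C_{j,i}-\beta_i\}.$$

For the null arm all three are zero. Let $\beta_t,U_t,L_t$ belong to the instance acting in round $t$. It draws $i_t$ from

$$x_t\in\arg\max_{x\in\mathcal X}\{U_t^\top x:L_tx\le b'\mathbf 1\},\tag{1}$$

and predicts reward $g_t=U_t^\top x_t$ and consumption $z_t=L_tx_t\le b'\mathbf 1$.

An instance begins by pulling each non-null arm once, in random order. An unsampled arm has $U_i=1$ and $L_{j,i}=0$. These forced pulls therefore also solve (1), and they need no separate treatment.

### 4.3 Epochs and replays

An epoch runs consecutive blocks of planned lengths $H=1,2,4,\dots$. Each block has one instance of planned length $H$. For every power of two $h<H$, the planned block is cut from its start into *cells* of length $h$. A cell that would extend past $T$ is omitted. Each cell is *kept*, independently, with probability

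$$p_h=\gamma\rho(H)/\rho(h).$$

A kept cell gets a new instance. Among the instances covering a round, the one of shortest planned length *owns* it. Only the owner acts and updates.

### 4.4 What the tests check

A bar denotes an average over the interval in the subscript. After round $t$, let $P$ be the current block up to $t$. The tests are

$$\overline R_J\ \ge\ \min_{s\in P}g_s+K_1\widehat\rho(|J|)\quad\text{for a kept cell $J$ ending at $t$},\tag{T1}$$

$$\overline g_P-\overline R_P\ \ge\ K_R\widehat\rho(|P|),\tag{T2R}$$

$$(\overline Z_{P,j}-\overline z_{P,j})/b'\ \ge\ K_C\widehat\rho(|P|)\quad\text{for some }j.\tag{T2C}$$

If one holds, all instances are discarded and a new epoch begins. The proof is the same if T1 is also run on a completed block.

The source paper takes $K_R=K_C=4$ and a universal constant $K_1>3$. We allow any constants $K_1,K_R,K_C\ge3$, and write $K=1+\max\{K_1,K_R,K_C\}$.

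## 5 MAIN RESULTS

The notation $\widetilde O$ hides constants and logarithms of $m,d,T,1/\delta$.

**Theorem 1 (Prior-free regret against every window).** *Vector-MASTER respects all $d$ budgets on every sample path. With probability at least $1-\delta$, for every power of two $w\le T$,*

$$\mathrm{OPT}(T)-\sum_{t<\tau_B}R_t\ \le\ \frac{135K\widehat n^2\Lambda}{\gamma}\big(T\widehat\rho(w)+w\Delta\big)+\Gamma_b+\frac2b.\tag{2}$$

*In particular, for $\gamma=1$ and on the same event,*

$$\mathrm{OPT}(T)-\sum_{t<\tau_B}R_t\ \le\ \widetilde O\bigg(\frac{\sqrt{mT}}b+\Big(\frac{m\Delta}{b^2}\Big)^{1/3}T^{2/3}\bigg)+\Gamma_b+\frac2b.\tag{3}$$

*With $\gamma=1$ and $\delta=T^{-2}$, $\mathrm{Reg}_T$ is at most the right side of (3) plus $1/T$.*

This contains Theorem 1 of the source paper. The bound there is $\widetilde O(\mathfrak R_\Delta)+\Gamma_b+O(1/b)$, with $\mathfrak R_\Delta$ given by its equation (18) at $\gamma=1$. That expression is a sum of six nonnegative terms. Its first two terms alone give

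$$\mathfrak R_\Delta\ge c_1^{2/3}\Delta^{1/3}T^{2/3}+c_1\sqrt T,\qquad c_1=64(1+1/b')\sqrt{m\ell}\ge\sqrt m/b.$$

So (3) implies that bound for all $m,d,b,T,\Delta$. The remaining terms are not needed. One of them is at least of order $m^2/b$, which exceeds $\sqrt{mT}/b$ when $T<m^3$.

The proof follows the four appendices. Appendix A reduces regret to three sums. Two are observed, and T2R and T2C bound them. The third is $\sum_t(\phi_t-g_t)$. Appendix B shows that predictions are accurate, up to the drift, on any interval whose owners have no older data. Appendix C deduces that $\phi_t-g_t$ can seldom be large, because each such cell gives the next coin a chance to end the block. Appendix D charges everything to $T\widehat\rho(w)+w\Delta$.

**Corollary 2 (Constant budget fraction).** *Let $b\ge b_0$ for a constant $b_0>0$, and take $\gamma=1$ and $\delta=T^{-2}$. For all $m$ and $d$,*

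$$\mathrm{Reg}_T\le\widetilde O\big(\sqrt{mT}+m^{1/3}(V_1+dV_2)^{1/3}T^{2/3}\big)+\Gamma_b.$$

This follows from $\Delta\le2(V_1+dV_2)/b_0$. The source paper states this rate for at most polylogarithmic $m$ and $d$. Bound (2) also covers thinned replays, at the price of one factor $1/\gamma$.

## 6 Conclusions

The guarantee of Vector-MASTER follows from a direct comparison with one window length. The comparison needs no nearly stationary partition, no count of restarts, and no duality. It leaves two tracking terms in place of six. We have not optimized the logarithms. The lower bound of the source paper, which shows that $\Gamma_b$ is necessary, is a separate result and is not used here.

## A SCALING AND THE BENCHMARK

We first record some facts about the parameters. Since $T\ge2$, we have $\widehat n\ge2$ and $\ell\ge\Lambda\ge5$. By its definition, $\rho(s)$ is nonincreasing, $s\rho(s)$ is nondecreasing, and

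$$64\,r(s)\le b'\rho(s)\le256\,r(s),\qquad\text{where } r(s)=\min\{1,\sqrt{m\ell/s}\}.\tag{4}$$

Because $s\,r(s)^2=\min\{s,m\ell\}$ is nondecreasing, (4) gives

$$h\widehat\rho(h)^2\le16H\widehat\rho(H)^2\qquad(h\le H).\tag{5}$$

A block of planned length $H$ starts after $H-1$ rounds of its epoch $E$. Hence $H\le|E|\le T$. An epoch thus has at most $\widehat n$ blocks, and a block has at most $\widehat n$ instance lengths.

**Lemma 3 (Scaling).** *Let $f\in[0,1]^m$, and let $A\in[0,1]^{d\times m}$ have a zero column at the null arm. If $x\in\mathcal X$, $\eta\ge0$, and $Ax\le(b'+\eta)\mathbf 1$, then*

$$f^\top x\le\max_{y\in\mathcal X}\{f^\top y:Ay\le b'\mathbf 1\}+\eta/b'.$$

*Proof.* Move a fraction $\eta/(b'+\eta)$ of $x$ to the null arm. The result is feasible, and its value drops by at most that fraction. □

**Lemma 4 (Three sums).** *On every sample path, $\tau_B=T+1$ and*

$$\mathrm{OPT}(T)-\sum_{t\le T}R_t\le\Gamma_b+\frac2b+\sum_{t\le\tau}(\phi_t-g_t)+\sum_{t\le\tau}(g_t-R_t)+\max_j\Big[\sum_{t\le\tau}\frac{Z_{t,j}-z_{t,j}}{b'}\Big]_+.$$

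*Proof.* Before any non-null pull, every total is at most $B-1$. The pull adds at most one, so no total ever exceeds $B$.

Take any comparator policy. Count its budget-crossing pull, and let it play null afterward. Let $y_t$ be the law of its arm in round $t$. This arm is independent of the round-$t$ table. So the policy earns at most $\sum_t\mu_t^\top y_t$ in expectation, and $\sum_tC_ty_t\le(B+1)\mathbf 1$. Moving a fraction $1/(B+1)$ of each $y_t$ to the null arm gives $\mathrm{OPT}(T)\le\mathrm{LP}_{\rm glob}+1/b$. Moving a fraction $1/B$ of a local optimizer gives $\phi_t(b)\le\phi_t+1/B$. Hence

$$\mathrm{OPT}(T)\le\sum_{t\le T}\phi_t+\Gamma_b+2/b.$$

The rounds $t\le\tau$ give the first two sums. If $\tau<T$, some resource $j$ has $\sum_{t\le\tau}Z_{t,j}>b'T$. Since $z_{t,j}\le b'$,

$$\sum_{t>\tau}\phi_t\le T-\tau<\sum_{t\le\tau}(Z_{t,j}-z_{t,j})/b'.\qquad\square$$

## B FRESH INTERVALS

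The one outside result we need is Hoeffding's lemma (Hoeffding, 1963). It states that a centered variable $Y$ with values in an interval of length one satisfies $\mathbb Ee^{\lambda Y}\le e^{\lambda^2/8}$ for all real $\lambda$.

Let $Y_t$ be martingale differences, each conditionally confined to such an interval. Let $\chi_t\in\{0,1\}$ be predictable, with $\sum_t\chi_t\le k$. Then $\exp\sum_t\chi_t(\lambda Y_t-\lambda^2/8)$ has mean at most one. Markov's inequality with $\lambda=\pm4\sqrt{\ell/k}$ gives

$$\Pr\Big(\Big|\sum_t\chi_tY_t\Big|>\sqrt{k\ell}\Big)\le2e^{-2\ell}.\tag{6}$$

Call an interval $P$ *fresh* if it is a played prefix of a block, or a kept cell that its block has played to the end. Every owner of a round in a fresh $P$ starts inside $P$. This is clear for a prefix. In a kept cell, the owner is that cell or a shorter cell nested in it.

**Lemma 5 (Fresh intervals).** *With probability at least $1-\delta/2$, the following holds for every fresh $P$, every interval $I\supseteq P$, and every $u\in I$. With $\varepsilon=\widehat\rho(|P|)$,*

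*(a) $g_t\ge\phi_u-\Delta_I$ for all $t\in P$;*

*(b) $\overline R_P\le\phi_u+\varepsilon+\Delta_I$;*

*(c) $\overline g_P-\overline R_P\le\varepsilon+\Delta_I$, and $(\overline Z_{P,j}-\overline z_{P,j})/b'\le\varepsilon+\Delta_I$ for all $j$.*

*Proof.* Condition on the history before a block, which fixes its start and $H$. There are at most $T$ blocks, so it suffices to fail with probability at most $\delta/(2T)$ in this one. Write $\omega_t=\beta_t^\top x_t$.

**Noise.** Apply (6) to the first $k$ centered observations of each instance, arm, and outcome coordinate, for every $k\le T$. Apply it also to the sums of

$$R_t-\mu_t^\top x_t,\qquad Z_{t,j}-(C_tx_t)_j,\qquad \omega_t-\beta_{t,i_t}\tag{7}$$

over each interval of the planned block. Terms after the block ends are set to zero. There are fewer than $2T$ possible instances, and so at most $7mdT^2$ sums in all. The failure probability is at most $14mdT^2e^{-2\ell}\le\delta/(4T)$.

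**Widths.** Put $F(s)=s\rho(s)$. For a fixed interval $P$ of length $s$ in the planned block, let

$$X_P=\sum\frac{F(\min\{h,s\})}{F(s)}.$$

The sum is over the scheduled instances that start in $P$, and $h$ is the planned length of the instance. So $X_P$ is a sum of independent variables in $[0,1]$, one for each possible instance.

Each length $h$ contributes at most $2$ to $\mathbb EX_P$. If $h\ge s$, at most one such instance starts in $P$. If $h<s$, at most $2s/h$ cells start in $P$, and $p_hF(h)\le h\rho(H)\le h\rho(s)$. Since $e^x\le1+2x$ on $[0,1]$, we get $\mathbb Ee^{X_P}\le e^{4\widehat n}$. By Markov's inequality, all intervals satisfy $X_P\le4\widehat n+\Lambda\le2\widehat n\Lambda$, except with probability $T^2e^{-\Lambda}\le\delta/(4T)$.

Now let $P$ be fresh, and put $\nu=b'\varepsilon/64$. Suppose the first $k$ pulls of an instance include $k_i$ pulls of arm $i$. By Cauchy–Schwarz and (4), their widths $\beta_{t,i_t}$ add up to at most

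$$\min\Big\{k,\ \sum_i2\sqrt{2\ell k_i}\Big\}\le3k\,r(k)\le\tfrac3{64}b'F(k).$$

Every owner in $P$ starts in $P$ and owns at most $\min\{h,s\}$ of its rounds. So the average of $\beta_{t,i_t}$ over $P$ is at most $\frac3{64}b'\rho(s)X_P\le\nu$. Each quantity in (7) has average at most $\min\{1,\sqrt{\ell/s}\}\le r(s)\le\nu$ in absolute value. In particular, $\overline\omega_P\le2\nu$.

**The three bounds.** Write $v_1=V_1(I)$ and $v_2=\widetilde V_2(I)$. The owner of $t\in P$ took all its samples in $I$. The noise in its mean of $N\ge1$ samples of arm $i$ is at most $\min\{1,\sqrt{\ell/N}\}\le\beta_{t,i}$. Hence, for every $u\in I$,

$$-v_1\le U_{t,i}-\mu_{u,i}\le2\beta_{t,i}+v_1,\qquad -v_2\le C_{u,j,i}-L_{t,j,i}\le2\beta_{t,i}+v_2.\tag{8}$$

These bounds are immediate for unsampled arms and for the null arm.

Let $x^*$ attain $\phi_u$. By (8), $U_t^\top x^*\ge\phi_u-v_1$ and $L_tx^*\le(b'+v_2)\mathbf 1$. Lemma 3, applied to program (1), gives (a).

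Also by (8), $C_ux_t\le(b'+2\omega_t+v_2)\mathbf 1$. Lemma 3, applied to the program for $\phi_u$, gives

$$\mu_t^\top x_t\le\mu_u^\top x_t+v_1\le\phi_u+2\omega_t/b'+\Delta_I.$$

Finally, (8) with $u=t$ gives

$$g_t-\mu_t^\top x_t\le2\omega_t+v_1,\qquad \frac{(C_tx_t)_j-z_{t,j}}{b'}\le\frac{2\omega_t+v_2}{b'}.$$

Average these three inequalities over $P$, and replace conditional means by outcomes using (7). In each one, widths and noise add at most $5\nu/b'\le\varepsilon$. This proves (b) and (c). □

## C BAD ROUNDS

For a power of two $h$, call a round $t\le\tau$ *$h$-bad* if

$$\phi_t-g_t>K\widehat\rho(h)+2\Delta_{[t,t+2h]}.$$

The means are fixed in advance. So whether $t$ is $h$-bad is determined by the history through round $t$.

**Lemma 6 (Few bad rounds).** *With probability at least $1-\delta$, the conclusions of Lemma 5 hold, and so does the following. For every block of planned length $H$ and every power of two $h\le H$, the block has at most $2\Lambda h/p_h$ rounds that are $h$-bad, where $p_h=\gamma\rho(H)/\rho(h)$.*

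*Proof.* The case $h=H$ is trivial. Condition on the history before a block, and fix $h<H$. A coin has no effect before its cell starts, so we may toss it at that moment.

Call a length-$h$ cell a *trial* if the block reaches its first round and the preceding length-$h$ cell of the block contains an $h$-bad round. This is decided before the coin is tossed. Given the past, each trial is therefore kept with probability $p_h$.

Put $q=\lceil\Lambda/p_h\rceil$. The probability that at least $q$ trials occur and none of the first $q$ is kept is at most $(1-p_h)^q\le e^{-\Lambda}$. Over all blocks and lengths, these probabilities add up to at most $T\widehat ne^{-\Lambda}\le\delta/2$. Exclude these events and the failure event of Lemma 5. The rest of the argument is deterministic.

The block cannot continue past a kept trial $J$. If it did, $J$ would be fresh and would have passed T1. Take an $h$-bad round $t$ in the preceding cell. Apply Lemma 5(a) and (c) with $P=J$, $I=[t,t+2h]$, and $u=t$. Then

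$$\overline R_J\ \ge\ \phi_t-\widehat\rho(h)-2\Delta_I\ >\ g_t+K_1\widehat\rho(h).$$

Round $t$ lies earlier in the same block, so T1 fires on $J$. This is a contradiction.

Hence there are at most $q$ trials. Cut the played rounds of the block into consecutive pieces of length $h$, the last possibly shorter. Apart from the last two pieces, every piece with an $h$-bad round is followed by a trial. So at most $(q+2)h\le2\Lambda h/p_h$ rounds are $h$-bad. □

## D RATE ASSEMBLY

*Proof of Theorem 1.* Lemma 4 gives feasibility. Work on the event of Lemma 6, and fix a power of two $w\le T$. We bound the three sums of Lemma 4 in terms of

$$\Sigma=\sum_{\text{blocks}}H\widehat\rho(H),$$

and then we bound $\Sigma$.

**The observed sums.** In each block, T2R and T2C did not fire before the last round. That round adds at most $1/b'\le\widehat\rho(1)\le H\widehat\rho(H)$ to either sum. So a block contributes at most $KH\widehat\rho(H)$, and the second and third sums are each at most $K\Sigma$.

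**The unobserved sum.** No round is $1$-bad, since $\widehat\rho(1)\ge1$. For a round $t$ in a block of planned length $H$, take the largest power of two $k\le\min\{w,H\}$ for which $t$ is not $k$-bad. Then $\phi_t-g_t\le K\widehat\rho(k)+2\Delta_{[t,t+2w]}$. Either $k=\min\{w,H\}$, or $2k\le H$ and $t$ is $2k$-bad. Since $\widehat\rho(k)\le2\widehat\rho(2k)$, both cases give

$$\phi_t-g_t\le K\widehat\rho(w)+2\Delta_{[t,t+2w]}+K\widehat\rho(H)+2K\sum_{h\le H}\widehat\rho(h)\,\mathbf 1\{t\text{ is $h$-bad}\},$$

where $h$ runs over powers of two. Sum over the block. By Lemma 6 and (5), each $h$ contributes at most

$$2K\widehat\rho(h)\cdot\frac{2\Lambda h}{p_h}=\frac{4K\Lambda}{\gamma}\cdot\frac{h\widehat\rho(h)^2}{\widehat\rho(H)}\le\frac{64K\Lambda}{\gamma}H\widehat\rho(H).$$

Each pair of consecutive rounds lies in at most $2w$ of the intervals $[t,t+2w]$. Summing over blocks therefore gives

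$$\sum_{t\le\tau}(\phi_t-g_t)\le KT\widehat\rho(w)+4w\Delta+\frac{65K\widehat n\Lambda}{\gamma}\Sigma.\tag{9}$$

**The restarts.** Let $E$ be an epoch other than the last. A test ended it. Let $\varepsilon\ge\widehat\rho(|E|)$ be the value of $\widehat\rho$ in that test, and use Lemma 5 with $I=E$. If the test was T2R or T2C, part (c) gives $3\varepsilon\le\varepsilon+\Delta_E$. If it was T1, apply (b) to $J$ and (a) to the block prefix, with the same $u$. This gives $3\varepsilon\le\varepsilon+2\Delta_E$.

In both cases $\widehat\rho(|E|)\le\Delta_E$. Therefore

$$|E|\widehat\rho(|E|)\le|E|\widehat\rho(w)+w\Delta_E.$$

The first term suffices when $|E|\ge w$, and the second when $|E|<w$. The last epoch satisfies $|E|\widehat\rho(|E|)\le T\widehat\rho(T)\le T\widehat\rho(w)$. Every epoch has at most $\widehat n$ blocks, each with $H\le|E|$. The epochs are disjoint, so

$$\Sigma\le\widehat n\sum_E|E|\widehat\rho(|E|)\le\widehat n\big(2T\widehat\rho(w)+w\Delta\big).\tag{10}$$

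Add $2K\Sigma$ to (9), insert (10), and use $K\ge4$. Lemma 4 then gives (2).

**The window.** Put $c=\sqrt{m\ell}/b'$. By (4), $\widehat\rho(w)\le1536\,\widehat n\Lambda\,c/\sqrt w$. Let $w$ be the largest power of two not exceeding $\min\{T,(cT/\Delta)^{2/3}\}$, where the minimum is $T$ if $\Delta=0$. Such a $w\ge1$ exists because $\Delta\le2T/b'\le cT$. Then

$$\frac{cT}{\sqrt w}+w\Delta\le2c\sqrt T+3c^{2/3}\Delta^{1/3}T^{2/3}.$$

Since $b'\ge b/2$, this proves (3). On the failure event the left side of (3) is at most $T$. With $\delta=T^{-2}$, that event adds at most $1/T$ to the expectation. □
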